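\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Logarithmic Regret for the Age of Incorrect Information of an Unknown Markovian Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mean Age of Incorrect Information (MAoII) measures how long a monitor has been wrong about a remote source. Kriouile and Assaad proposed an algorithm that schedules updates while learning the transition probability of a symmetric Markovian source. Their main theorem bounds its regret at time $T$ by $K\log T$. In this paper, we give a short, self-contained proof of that theorem for the same algorithm. Under a threshold policy, the cost per slot can only increase between two deliveries. We deduce that a learner that changes its threshold only at deliveries pays, in expectation and over any horizon, at most the steady-state costs of the thresholds it uses. It then suffices to count the slots spent under suboptimal thresholds, which we do with Hoeffding's inequality. The proof needs no Bellman equation, no mixing or spectral estimate, and no concentration bound for the delivery times. It allows ties between optimal thresholds and gives an explicit coefficient of $\log T$.
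\end{abstract}

\section{Introduction}

A monitor that tracks a remote process must balance the quality of its estimate against the cost of updates. The Age of Information \cite{kaul} measures how old the estimate is, and the Age of Incorrect Information (AoII) \cite{maatouk} measures how long it has been wrong. A monitor that requests the updates itself cannot observe the AoII, so it works with its mean, the MAoII \cite{ka21}. This pull-based setting has recently been studied for general Markovian sources with a known transition matrix \cite{zanni}.

In \cite{ka22}, Kriouile and Assaad considered a symmetric source whose transition probability is unknown. For some values of this parameter it is optimal never to transmit, but a monitor that stops transmitting also stops learning. Their algorithm therefore tests whether it should stop before it trusts its estimate. Their main result \cite[Theorem~7]{ka22} is that this algorithm has regret $O(\log T)$. Their argument proceeds slot by slot. It bounds the number of deliveries by each time from below, finds a time after which the threshold is correct, and then controls the convergence to stationarity through the eigenvalues of a transition matrix and a separate tail estimate. We know of no other proof of the theorem.

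Two general methods are related to ours. The first writes the regret as a sum of gaps in the Bellman equation \cite{bk}. On an infinite state space, one must first construct a suitable solution of that equation. The second changes the policy only at returns to a fixed state \cite{gm,pbt}, so that policies can be treated as the arms of a bandit \cite{pbt}. A similar division into frames is used for age-optimal sampling in \cite{tang}. An argument over complete cycles leaves a last, unfinished cycle to estimate, and in the present problem that cycle may be very long or infinite.

We keep the division into cycles and observe that the unfinished cycle needs no estimate. The cheap slots of a cycle come first, so cutting it at the horizon can only lower its average cost. This is an elementary sign-change argument. Its conclusion resembles the classical bound $t/\mu$ on the renewal function of lifetimes that have mean $\mu$ and are new better than used in expectation \cite{mp}. The model, the algorithm, the formulas for the MAoII and for the critical parameter, and the use of a Hoeffding confidence event all come from \cite{ka21,ka22}. We derive again every fact that we use from those papers.

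This paper makes the following contributions:
\begin{itemize}
\item We bound the regret by the expected time spent under suboptimal thresholds, with one argument for finite and infinite thresholds (Proposition~\ref{prop:key}).
\item We bound this time by indexing over samples rather than slots. This proves the theorem with an explicit coefficient of $\log T$ (Theorem~\ref{thm:main}).
\item We avoid the step of \cite{ka22} that treats the optimal threshold as a bounded Lipschitz function of the parameter, which it is not (Remark~\ref{rem:lip}).
\end{itemize}

\section{System Model}

\subsection{Network description}

Time is slotted. The source $X(t)$ is a Markov chain with $N$ states. It moves to each of the other states with probability $r$ and stays with probability $p=1-(N-1)r$. As in the learning part of \cite{ka22}, we take $N\geq 3$. The parameter $r$ lies in $I=(0,\frac{1}{N-1}]$.

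In slot $t$, the monitor either requests an update ($d(t)=1$) or stays idle ($d(t)=0$). A request succeeds with probability $\rho\in(0,1]$, independently of the source and of the past. In that case a \emph{delivery} occurs at time $t+1$, and the monitor takes $X(t+1)$ as its estimate until the next delivery. Let $j(t)$ be the \emph{age}, that is, the time since the last delivery, with $j(0)=0$. Thus $j(t+1)=0$ with probability $\rho d(t)$, and $j(t+1)=j(t)+1$ otherwise. These are the transitions of \cite[Eq.~(14)]{ka22}.

\subsection{MAoII metric}

The AoII is the time since the estimate last agreed with the source. We denote its mean at age $j$ by $a_j(r)$, and we omit the argument $r$ when it is clear.

\begin{lemma}\label{lem:age}
For $r\in I$ we have $a_j=a_l-b_j$, where
\begin{equation}
a_l=\frac{N-1}{Nr},\qquad b_j=\frac{1}{r}\Big[(1-r)^{j+1}-\frac{(1-Nr)^{j+1}}{N}\Big].
\end{equation}
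The quantity $b_j(r)$ is positive, nonincreasing in $j$ and nonincreasing in $r$. Moreover,
\begin{equation}\label{eq:B}
\sum_{j\geq0}b_j(r)=B(r):=\frac{(N-1)(N+1-Nr)}{N^2r^2}\leq\frac{1}{r^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:age}.
\end{IEEEproof}

\section{Problem Formulation}

Each request has a price $\lambda>0$. The cost of slot $t$ is $C(t)=a_{j(t)}+\lambda d(t)$, and the aim is to minimize its long-run expected average.

\subsection{Cost of a threshold policy}

\begin{definition}
The policy with threshold $n\in\{0,1,\ldots\}\cup\{\infty\}$ makes a request exactly when $j(t)\geq n$. Let $t_0=0$, and let $t_i$ be the time of the $i$-th delivery. Cycle $i$ consists of the slots $t_i\leq t<t_{i+1}$.
\end{definition}

A cycle with threshold $n$ reaches age $j$ with probability $w_{n,j}$, and it then pays $c_{n,j}$, where
\begin{equation}
w_{n,j}=\begin{cases}1,& j\leq n,\\ (1-\rho)^{j-n},& j>n,\end{cases}
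\qquad c_{n,j}=a_j+\lambda\ind_{\{j\geq n\}}.
\end{equation}
For finite $n$, its mean length is $\sum_j w_{n,j}=n+1/\rho$. The stationary law of the age is proportional to $w_{n,j}$, so the average cost is
\begin{equation}\label{eq:avg}
\bar C_n=\frac{\sum_j w_{n,j}c_{n,j}}{\sum_j w_{n,j}}=a_l-s_n,
\qquad
s_n(r):=\frac{\sum_j w_{n,j}b_j(r)-\lambda/\rho}{n+1/\rho}.
\end{equation}
For $n=\infty$, the average cost is $\bar C_\infty=\lim_j a_j=a_l$, and we put $s_\infty=0$. Thus $s_n$ is the saving relative to never transmitting.

\subsection{Structural results}

A threshold is \emph{optimal for $r$} if it minimizes $\bar C_n(r)$, or equivalently maximizes $s_n(r)$. We write $n(r)$ for such a threshold, with ties broken by any fixed rule. The equation $\rho B(r)=\lambda$ reduces to a quadratic with exactly one positive root $r_l$, which satisfies $r_l<(N+1)/N$. For $r>0$, we have $\rho B(r)>\lambda$ if and only if $r<r_l$.

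\begin{lemma}\label{lem:thr}
Let $r^*\in I$. If $r^*\geq r_l$, the only optimal threshold for $r^*$ is $\infty$. If $r^*<r_l$, optimal thresholds exist and are finite. In the latter case, put $\bar r=\min\{\frac{r^*+r_l}{2},\frac1{N-1}\}$. Then there are constants $\sigma>0$ and $\delta\in(0,r^*)$ such that:
\begin{itemize}
\item[(a)] $n(r)+1/\rho\leq 1/(\sigma r^2)$ whenever $0<r\leq\bar r$;
\item[(b)] $n(r)$ is optimal for $r^*$ whenever $r\in I$ and $|r-r^*|\leq\delta$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:thr}.
\end{IEEEproof}

The regret in \cite{ka22} is measured against the best threshold. The next proposition shows that this is also the best causal policy. It explains the benchmark and is not used in the proof of the regret bound.

\begin{proposition}\label{prop:opt}
For $r\in I$, no causal policy has an average cost below $\min_n\bar C_n(r)$.
\end{proposition}
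\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

\section{Unknown Source Parameters}

The monitor now knows $N$, $\rho$, $\lambda$ and the horizon $T$, but not the true parameter $r^*\in I$. All costs are evaluated at $r^*$. With $C^*=\min_n\bar C_n(r^*)$, the regret of a policy $\pi$ is \cite[Eq.~(26)]{ka22}
\begin{equation}
R_\pi(T)=\E\Big[\sum_{t=0}^{T}C(t)\Big]-TC^*.
\end{equation}

\begin{definition}
For $k\geq1$, let
\begin{equation}
Y_k=\ind_{\{X(t_k+1)\neq X(t_k)\}},\qquad
r_k=\frac{Y_1+\cdots+Y_k}{(N-1)k},\qquad
\varepsilon_k=\sqrt{\frac{\log T}{k}}.
\end{equation}
\end{definition}

The sensor stores $Y_k$ and attaches it to the next delivered packet, so the estimate $r_k$ is available at the start of cycle $k+1$. Algorithm~\ref{alg} is \cite[Algorithm~2]{ka22} written in terms of cycles. As in the analysis given there, its last step is repeated at every delivery. That paper treats $n(r)$ as finite for all $r<r_l$ but does not specify $n(0)$. We allow any fixed finite value; see also Remark~\ref{rem:conv}.

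\begin{algorithm}[H]
\caption{The learning algorithm of Kriouile and Assaad}\label{alg}
\begin{algorithmic}[1]
\State Use threshold $0$ in cycles $0$ and $1$; $k\gets1$ \Comment{exploration}
\While{$r_k-\varepsilon_k<r_l\leq r_k+\varepsilon_k$}
  \State Use threshold $0$ in cycle $k+1$; $k\gets k+1$ \Comment{exploration}
\EndWhile
\If{$r_k-\varepsilon_k\geq r_l$}
  \State Use threshold $\infty$ from now on \Comment{stop}
\Else
  \While{$r_k+2\varepsilon_k\geq r_l$}
    \State Use threshold $0$ in cycle $k+1$; $k\gets k+1$ \Comment{exploration}
  \EndWhile
  \Loop
    \State In cycle $k+1$, use $n(r_k)$ if $r_k<r_l$ and $0$ otherwise; $k\gets k+1$ \Comment{exploitation}
  \EndLoop
\EndIf
\end{algorithmic}
\end{algorithm}

As in \cite{ka22}, we assume that $r^*\neq r_l$. We put $\Delta=|r^*-r_l|$ and $M=a_l(r^*)+\lambda$, so that every cost lies in $[0,M]$.

\begin{theorem}\label{thm:main}
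Let $\pi$ be the policy of Algorithm~\ref{alg}. There is a constant $K_0$, independent of $T$, such that for all $T\geq2$,
\begin{equation}
R_\pi(T)\leq\frac{9M}{\rho\Delta^2}\log T+K_0.
\end{equation}
In particular, $R_\pi(T)\leq K\log T$ with $K$ independent of $T$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

Let $n_i$ be the threshold of cycle $i$. Let $W$ be the number of slots $t\in\{0,\ldots,T\}$ in which the threshold in force is not optimal for $r^*$. We first bound the regret in terms of $\E[W]$, and then bound $\E[W]$.

\begin{proposition}\label{prop:key}
Suppose that a policy $\pi$ chooses each $n_i$, finite or infinite, from the history at the start of cycle $i$. Then $R_\pi(T)\leq M(1+\E[W])$.
\end{proposition}
\begin{IEEEproof}
We claim that for every threshold $n$ and every integer $u\geq0$,
\begin{equation}\label{eq:partial}
\sum_{j=0}^{u}w_{n,j}\,(c_{n,j}-\bar C_n)\leq0.
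\end{equation}
For $n=\infty$, each term equals $-b_j<0$. For finite $n$, the full series sums to zero by \eqref{eq:avg}. Since $c_{n,j}$ is nondecreasing in $j$, all the negative terms precede all the positive ones, and \eqref{eq:partial} follows.

Condition on the history at the start of a cycle $i$ with $t_i\leq T$. The expected sum of $C(t)-\bar C_{n_i}$ over the slots $t\leq T$ of this cycle is the left side of \eqref{eq:partial} with $n=n_i$ and $u=T-t_i$. Write $\nu(t)$ for the threshold in force in slot $t$. Summing over $i=0,\ldots,T$ gives
\begin{equation}
\E\Big[\sum_{t=0}^T C(t)\Big]\leq\E\Big[\sum_{t=0}^T\bar C_{\nu(t)}\Big]\leq(T+1)C^*+M\,\E[W].
\end{equation}
The result follows because $C^*\leq M$.
\end{IEEEproof}

\emph{The estimates.} Whatever the history up to time $t_k$, the source moves in the next step with probability $(N-1)r^*$. Hence the $Y_k$ are i.i.d.\ Bernoulli variables with this mean. (If the algorithm stops, we extend the sequence by independent copies.) Hoeffding's inequality \cite{hoeffding} states that the average of $k$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2e^{-2kx^2}$. Therefore
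\begin{equation}\label{eq:hoeff}
P(|r_k-r^*|>x)\leq2e^{-2(N-1)^2kx^2}\qquad(x>0).
\end{equation}
Let $G$ be the event that $|r_k-r^*|\leq\varepsilon_k/(N-1)$ for all $1\leq k\leq T$. A union bound gives $P(G^c)\leq2/T$.

\emph{The algorithm on $G$.} We consider only the cycles that start by time $T$. They depend only on estimates with $k<T$, and on $G$ these satisfy $|r_k-r^*|\leq\varepsilon_k/2$ because $N\geq3$. Put $L=\lceil9\log T/\Delta^2\rceil$, so that $\varepsilon_k\leq\Delta/3$ for $k\geq L$. There are two cases.

\begin{itemize}
\item $r^*>r_l$. We always have $r_k+\varepsilon_k>r_l$, so the first loop can end only by stopping. For $k\geq L$, we have $r_k-\varepsilon_k\geq r^*-\frac32\varepsilon_k>r_l$. Thus every exploration cycle has index at most $L$. Afterwards the threshold is $\infty$, which is optimal.

\item $r^*<r_l$. We always have $r_k-\varepsilon_k<r_l$, so the algorithm does not stop. For $k\geq L$, we have $r_k+2\varepsilon_k\leq r^*+\frac52\varepsilon_k<r_l$. Again every exploration cycle has index at most $L$.

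Suppose that exploitation begins at $k=m$. Then $r^*+\frac32\varepsilon_m\leq r_m+2\varepsilon_m<r_l$, so $\varepsilon_m<\Delta$. For $k\geq m$, it follows that $r_k\leq r^*+\Delta/2$, and hence $r_k\leq\bar r$. Also, $r_k$ is either zero or at least $1/(Nk)$. By Lemma~\ref{lem:thr}(a), the threshold $n_{k+1}=n(r_k)$ satisfies
\begin{equation}\label{eq:D}
n_{k+1}+1/\rho\leq Dk^2,\qquad D:=\max\{N^2/\sigma,\ n(0)+1/\rho\}.
\end{equation}
By Lemma~\ref{lem:thr}(b), this threshold is optimal unless $|r_k-r^*|>\delta$.
\end{itemize}

\emph{Counting the slots.} Let the algorithm run beyond time $T$, and let $\ell_i$ be the length of cycle $i$. The two cases give the pathwise bound
\begin{equation}\label{eq:W}
W\leq(T+1)\ind_{G^c}+\sum_{i=0}^{L}\ell_i\ind_{\{n_i=0\}}
+\sum_{k\geq1}\ell_{k+1}\ind_{\{n_{k+1}+1/\rho\leq Dk^2,\ |r_k-r^*|>\delta\}}.
\end{equation}
Cycles that never start contribute zero. When $r^*>r_l$, the last sum is omitted, here and below.

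Each indicator inside the sums is known when its cycle starts, and the conditional mean of $\ell_i$ at that time is $n_i+1/\rho$. Taking expectations in \eqref{eq:W} and using \eqref{eq:hoeff}, we obtain
\begin{equation}
\E[W]\leq3+\frac{L+1}{\rho}+2D\sum_{k\geq1}k^2e^{-8\delta^2k}.
\end{equation}
The series converges, and neither $D$ nor $\delta$ depends on $T$. Since $L+1\leq9\log T/\Delta^2+2$, Proposition~\ref{prop:key} proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{remark}\label{rem:conv}
The proof does not use the volatility assumption $(N-1)r^*\geq4p$ of \cite[Assumption~1]{ka22}. Under that assumption, the theorem holds even with $n(0)=\infty$. Indeed, we then have $(N-1)r^*\geq\frac45$, while $2\varepsilon_k<r_l<\frac43$ during exploitation. On $G$, this gives $(N-1)r_k\geq\frac45-\frac23>0$. The estimate zero is therefore never used, and \eqref{eq:D} holds with $D=N^2/\sigma$.

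The other conventions affect only $K_0$. A nonzero initial age changes only the cost of cycle $0$, whose mean length is $1/\rho$. If each test takes effect one delivery later, at most two exploration cycles are added.
\end{remark}

\begin{remark}\label{rem:lip}
The argument in \cite[Section~V]{ka22} takes $n(r)$ to be bounded and Lipschitz on an interval that starts at $0$. However, as $r\to0$, we have $\bar C_n(r)\to\lambda/(n\rho+1)$ for each finite $n$. This limit is strictly decreasing in $n$, so $n(r)\to\infty$. Being integer-valued and nonconstant, $n(r)$ also has jumps. Parts (a) and (b) of Lemma~\ref{lem:thr} replace these two claims, and part (b) holds even when $r^*$ is a jump point.
\end{remark}

\section{Conclusion}

We have given a short proof that the algorithm of Kriouile and Assaad has logarithmic regret. Because the cost increases within a cycle, each slot can be charged the steady-state cost of its threshold, and convergence to stationarity need not be studied. Exploration then accounts for $O(\log T)$ slots in expectation, and all other mistakes together account for $O(1)$.

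\begin{thebibliography}{99}

\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``The age of incorrect information: A new performance metric for status updates,'' \emph{IEEE/ACM Trans. Netw.}, vol.~28, no.~5, pp.~2215--2228, 2020.

\bibitem{ka21} S.~Kriouile and M.~Assaad, ``Minimizing the age of incorrect information for real-time tracking of Markov remote sources,'' arXiv:2102.03245, 2021.

\bibitem{zanni} M.~Zanni, M.~Assaad, and T.~Soleymani, ``Age of incorrect information for pull-based state estimation of general Markov sources,'' arXiv:2608.13248, 2026.

\bibitem{ka22} S.~Kriouile and M.~Assaad, ``Minimizing the age of incorrect information for unknown Markovian source,'' arXiv:2210.09681, 2022.

\bibitem{bk} A.~N. Burnetas and M.~N. Katehakis, ``Optimal adaptive policies for Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~22, no.~1, pp.~222--255, 1997.

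\bibitem{gm} A.~Gopalan and S.~Mannor, ``Thompson sampling for learning parameterized Markov decision processes,'' arXiv:1406.7498, 2014.

\bibitem{pbt} K.~J. Prabuchandran, T.~Bodas, and T.~Tulabandhula, ``Reinforcement learning algorithms for regret minimization in structured Markov decision processes,'' arXiv:1608.04929, 2016.

\bibitem{tang} H.~Tang, Y.~Chen, J.~Wang, P.~Yang, and L.~Tassiulas, ``Age optimal sampling under unknown delay statistics,'' arXiv:2202.13367, 2022.

\bibitem{mp} A.~W. Marshall and F.~Proschan, ``Classes of distributions applicable in replacement with renewal theory implications,'' in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1972, pp.~395--415.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{tm} V.~Tripathi and E.~Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.

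\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:age}}\label{app:age}

Let $q_j$ be the probability that the estimate is wrong at age $j$. A wrong estimate stays wrong with probability $1-r$, and a correct one becomes wrong with probability $(N-1)r$. Hence $q_0=a_0=0$ and
\begin{equation}
q_{j+1}=(1-Nr)q_j+(N-1)r,\qquad a_{j+1}=(1-r)a_j+q_{j+1}.
\end{equation}
Substitution shows that the solution is $q_j=\frac{N-1}{N}[1-(1-Nr)^j]$ and $a_j=a_l-b_j$.

Since $N\geq3$, we have $(N+1)r\leq2$ on $I$, and so $|1-Nr|\leq1-r$. This gives $b_j>0$, together with
\begin{align}
b_j-b_{j+1}&=(1-r)^{j+1}-(1-Nr)^{j+1}\geq0,\\
\frac{d}{dr}(rb_j)&=-(j+1)\big[(1-r)^j-(1-Nr)^j\big]\leq0.
\end{align}
As $rb_j$ is positive and nonincreasing in $r$, so is $b_j$. Finally, summing two geometric series gives $\sum_jb_j=\frac{1-r}{r^2}-\frac{1-Nr}{N^2r^2}=B(r)$, and $B(r)\leq\frac{N^2-1}{N^2r^2}\leq\frac1{r^2}$.

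\section{Proof of Lemma~\ref{lem:thr}}\label{app:thr}

For finite $n$, the numerator of $s_n(r)$ in \eqref{eq:avg} is strictly less than $B(r)-\lambda/\rho$, and it tends to this value as $n\to\infty$. If $r\geq r_l$, then $s_n(r)<0=s_\infty$ for every finite $n$. If $r<r_l$, then $s_n(r)$ is positive for large $n$ and tends to zero. It therefore has a positive maximum, attained only at finite thresholds.

(a) Put $\sigma=s_{n(\bar r)}(\bar r)>0$. Each $s_n$ is nonincreasing in $r$ by Lemma~\ref{lem:age}. For $0<r\leq\bar r$, the optimality of $n(r)$ and \eqref{eq:B} give
\begin{equation}
\sigma\leq s_{n(\bar r)}(r)\leq s_{n(r)}(r)\leq\frac{1}{r^2\,(n(r)+1/\rho)}.
\end{equation}

(b) By (a), $n(r)$ takes finitely many values on $[r^*/2,\bar r]$, which is a neighborhood of $r^*$ in $I$. Let $n$ be one of these values that is not optimal for $r^*$. Then $s_n<s_{n(r^*)}$ at $r^*$. Both functions are continuous, because the series in \eqref{eq:avg} converge uniformly on this neighborhood. The strict inequality thus persists near $r^*$, and $n(r)\neq n$ there. We choose $\delta$ small enough to exclude each of these finitely many values.

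\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

We use a direct verification, as Tripathi and Modiano do for nondecreasing functions of the age \cite[Theorem~7]{tm}. Put $\theta=\min_n\bar C_n$. It suffices to find a bounded sequence $h$ with $h_0=0$ and
\begin{equation}\label{eq:ver}
h_j\leq a_j+\lambda d-\theta+(1-\rho d)h_{j+1}\qquad(j\geq0,\ d\in\{0,1\}).
\end{equation}
Indeed, every causal policy then satisfies $\E[C(t)]-\theta\geq\E[h_{j(t)}-h_{j(t+1)}]$, and the right side telescopes.

Changing $d$ from $0$ to $1$ adds $\lambda-\rho h_{j+1}$ to the right side of \eqref{eq:ver}. The sequences
\begin{equation}
S_j=\sum_{k<j}(\theta-a_k),\qquad U_j=\frac\lambda\rho+\sum_{k\geq0}(1-\rho)^k(a_{j+k}-\theta)
\end{equation}
give equality in \eqref{eq:ver} for $d=0$ and $d=1$, respectively. There are two cases.
\begin{itemize}
\item $r\geq r_l$. Here $\theta=a_l$ and $0\leq\rho S_j\leq\rho B(r)\leq\lambda$, so $h=S$ works.
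\item $r<r_l$. Put $n=n(r)$. The sequence $F_j=U_j-S_j=(j+1/\rho)(\bar C_j-\theta)$ is nonnegative and vanishes at $n$. Its increments $F_{j+1}-F_j=\rho U_{j+1}-\lambda$ are nondecreasing, because $a_j$ is. Hence $\rho S_{j+1}\leq\rho U_{j+1}\leq\lambda$ for $j<n$, and $\rho U_{j+1}\geq\lambda$ for $j\geq n$. The bounded sequence defined by $h_j=S_j$ for $j\leq n$ and $h_j=U_j$ for $j\geq n$ therefore satisfies \eqref{eq:ver}.
\end{itemize}

\end{document}
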